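# Markov Games: Receding Horizon Control Without Irreducibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study receding horizon control of two-person zero-sum Markov games with finitely many states and actions under the average cost criterion. Chang and Marcus showed that this control is asymptotically optimal if the game is irreducible and strongly aperiodic. Without irreducibility it can stay far from optimal at every horizon, even when a stationary equilibrium exists. We repair it by one restriction on the finite horizon subgame: every probability used by the controlling player must be zero or at least a floor $\delta$. We assume only strong aperiodicity, which a standard transformation always provides. For fixed $\delta$, the control with horizon $H$ comes within $O(1/H)$ of the best guarantee of any strategy with that floor. The constant is explicit and exponential in the number $s$ of states. Hence, for a small enough fixed floor, the equilibrium value is approached at rate $O(1/H)$ whenever a stationary equilibrium exists, and this order is sharp for the control. Floors $\delta_H\to0$ give convergence to the best stationary guarantee in all strongly aperiodic $s$-state games if and only if $H\delta_H^{s-1}\to\infty$. We also treat approximate solutions of the subgame and discounting.

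**Keywords:** Markov game, receding horizon control, average cost, multichain, patience

## 1 Introduction

A zero-sum Markov game models a controller (the minimizer) who acts repeatedly against an opponent or a worst-case disturbance (the maximizer). A simple way to play such a game is to solve an $H$-stage subgame at the current state, use its first randomized action, and repeat at the next state. This paper asks how well that method performs in the long run when nothing is known about the recurrence structure of the game.

Hernández-Lerma and Lasserre [17] bounded the error of the method for Markov decision processes (MDPs). Chang and Marcus [6], building on van der Wal [24], did so for games. Their average cost results (Theorems 3.4, 3.5 and 3.8 of [6]) give geometric convergence to the equilibrium value under two hypotheses. Every pair of pure policies must induce an irreducible chain, and every state must always have a self-loop.

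Related bounds follow from work on value iteration. Federgruen [12] gave convergent schemes under recurrence conditions. Akian, Gaubert, Naepels and Terver [1] obtained a geometric rate for unichain games. Gaubert and Stott [15] obtained an inverse square root rate from a theorem of Baillon and Bruck [2] when the ergodic equation is solvable. In all these cases the value is independent of the initial state.

State-dependent values have been handled for MDPs by Della Vecchia, Di Marco and Jean-Marie [10], Lee and Ryu [18], and Zurek and Chen [26]. The last two papers obtain rates inverse in the number of iterations for anchored variants of value iteration. Loff and Skomra [19] treat deterministic turn-based games, and Wang and Atia [25] treat multichain robust MDPs. In these models the controller uses pure actions. We know of no corresponding result for general games with simultaneous moves.

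Such games have a difficulty of their own. The subgame may prescribe a risky action with probability of order $1/H$. The risk is acceptable over $H$ stages, but a stationary policy takes it forever. Moreover, the Big Match [16, 4] shows that stationary policies may be unable to approach the value at all. The most that a fixed horizon can deliver is therefore the best stationary guarantee, a benchmark studied through nonlinear programming by Filar, Schultz, Thuijsman and Vrieze [13].

We show that this benchmark is attained once the subgame forbids probabilities in $(0,\delta)$. In the terminology that goes back to Everett [11], we bound the *patience* of the minimizer. Patience bounds and rounded strategies for average cost games appear in Chatterjee and Ibsen-Jensen [7, 8]. Our contribution is the analysis of receding horizon control under this restriction.

For every strongly aperiodic game and every fixed floor, we prove an explicit $O(1/H)$ bound relative to the best strategy with that floor. If a stationary equilibrium exists and the floor is at most its smallest positive probability, the bound is relative to the equilibrium value. Thus irreducibility is replaced by the existence of the equilibrium pair to which the theorems of [6] refer. On irreducible games the geometric rate is retained, while in general $1/H$ is sharp for this control. We also determine exactly how fast the floor may decrease with $H$ if the best stationary guarantee is to be reached in all strongly aperiodic $s$-state games.

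Section 2 sets up the model. Section 3 defines the control and proves the error bounds. Section 4 gives the lower bound examples, and Section 5 discusses computation and open questions.

## 2 Markov Game

We use the model of Shapley [23]. The state space $X$ has $s\ge2$ elements. At state $x$ the minimizer and the maximizer simultaneously choose actions $a\in N(x)$ and $m\in M(x)$ from finite sets. The minimizer pays a cost whose expectation has absolute value at most $C_{\max}$, and the state moves to $y$ with probability $p(y|x,a,m)$. Past states and actions are observed by both players. Let $p_0$ be the smallest positive $p(y|x,a,m)$ with $y\ne x$, and put $p_0=1$ if there is none.

Let $G(x)$ be the set of distributions on $N(x)$. For $g\in G(x)$, write $C_x(g,m)$ for the expected cost and $P_x(g,m)$ for the row vector of transition probabilities. Inequalities and extrema of vectors are componentwise, a scalar added to a vector is added to each component, and $\|\cdot\|$ is the supremum norm.

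The sets of stationary policies of the two players are $\Pi$ and $\Phi$. A pair $(\pi,\phi)$ has a cost vector $c$ and a transition matrix $P$, with Cesàro limit $P^\infty$. Its average and discounted costs are
$$J_\infty(\pi,\phi)=P^\infty c,\qquad V^\gamma(\pi,\phi)=\sum_{t\ge0}\gamma^tP^tc\quad(0<\gamma<1).$$

### 2.1 Some preliminaries

The *guarantee* of $\pi\in\Pi$ is
$$U(\pi)=\max_{\phi\in\Phi}J_\infty(\pi,\phi).$$
This is the optimal gain of a finite MDP, so the following facts hold [21, Ch. 9]. One pure $\phi$ attains the maximum at all states. No history-dependent strategy of the maximizer does better. Finally, $P_x(\pi(x),m)U(\pi)\le U(\pi)(x)$ for all $x$ and $m$.

For a *floor* $\delta\in[0,1]$, define the nonempty compact set
$$G_\delta(x)=\{g\in G(x): g_a=0\text{ or }g_a\ge\delta\text{ for every }a\}.$$
Let $\Pi_\delta$ be the set of policies with $\pi(x)\in G_\delta(x)$ for all $x$, and put
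$$W_\delta=\inf_{\pi\in\Pi_\delta}U(\pi),\qquad W=W_0=\inf_{\pi\in\Pi}U(\pi).$$
Every stationary policy has a positive floor, so $W_\delta\downarrow W$ as $\delta\downarrow0$.

The average cost game has a value $J^*_\infty\in\mathbb R^X$ by Mertens and Neyman [20], and $J_\infty^*\le W$. Equality holds if the minimizer has stationary $\epsilon$-optimal policies for all $\epsilon>0$. By [14], this is so whenever he has an optimal strategy of any kind. A *stationary equilibrium* is a pair $(\pi^*,\phi^*)$ with
$$J_\infty(\pi^*,\phi)\le J^*_\infty\le J_\infty(\pi,\phi^*)\quad\text{for all }\pi\in\Pi,\ \phi\in\Phi.$$

**Assumption 2.1** *There is $\rho>0$ such that $p(x|x,a,m)\ge\rho$ for all $x,a,m$.*

This strong aperiodicity condition can be arranged in any game by Schweitzer's transformation [22]. Keep the expected stage costs and replace every transition matrix $P$ by $(I+P)/2$. Then $P^\infty$ is unchanged, and so are $J_\infty(\pi,\phi)$, $U$, $W_\delta$ and $W$. Our average cost bounds therefore apply to an arbitrary game, provided the subgames are solved for the transformed model.

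Define
$$\bar T_\delta(V)(x)=\min_{g\in G_\delta(x)}\ \max_{m\in M(x)}\{C_x(g,m)+P_x(g,m)V\}.$$
This operator is monotone and nonexpansive. A randomized action or policy attaining the minimum is called *greedy for $V$*. Let $V_0=0$ and $V_{n+1}=\bar T_\delta(V_n)$. By nonexpansiveness,
$$\|V_{n+1}-V_n\|\le C_{\max}.\tag{1}$$

We will use the following comparison several times. Given $V,V'$ and $x$, let $g$ be greedy for $V$ at $x$, and let $m$ maximize $C_x(g,m)+P_x(g,m)V'$. With $c=C_x(g,m)$ and $P=P_x(g,m)$,
$$\bar T_\delta(V')(x)\le c+PV',\qquad \bar T_\delta(V)(x)\ge c+PV.\tag{2}$$
Under Assumption 2.1 this row also satisfies
$$Pv\le\rho\,v(x)+(1-\rho)\max_yv(y)\quad\text{for all }v\in\mathbb R^X.\tag{3}$$

For $\delta>0$ our constants are
$$q=\delta p_0,\qquad \tau=(s-1)q^{-(s-1)},\qquad B=2C_{\max}\tau,\qquad \kappa=s^2/\rho .$$
Note that $\tau\ge1$ and $\kappa\ge4$. If $g\in G_\delta(x)$, each entry of $P_x(g,m)$ at a state other than $x$ is zero or at least $q$.

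## 3 Receding Horizon Control

### 3.1 Infinite horizon average cost

A *receding $H$-horizon control with floor $\delta$* is any policy $\pi_{H,\delta}\in\Pi_\delta$ that is greedy for $V_{H-1}$. Ties may be broken arbitrarily. The case $\delta=0$ is the control of [6]. Our main result is the following.

**Theorem 3.1** *Suppose Assumption 2.1 holds. For all $\delta\in(0,1]$ and $H\ge2$,*
$$0\le U(\pi_{H,\delta})-W_\delta\le \mathcal E(H,\delta):=150\,C_{\max}\min\left\{\frac{\tau(\tau+\kappa)}{H},\ \sqrt{\frac{\kappa\tau}{H}}\right\}.$$

**Proof:** This is the case $\epsilon=0$ of Theorem 3.2, proved in Section 3.2. ∎

The first term in the minimum gives the rate for a fixed floor. The maximizer has a symmetric control $\phi_{H,\delta}$, computed from the subgame in which the floor is imposed on his own actions.

**Corollary 3.1** *Suppose Assumption 2.1 holds and $(\pi^*,\phi^*)$ is a stationary equilibrium. Let $\delta>0$ be at most the smallest positive probability used by $\pi^*$ or $\phi^*$. For all $H\geq 2$, $\pi\in\Pi$ and $\phi\in\Phi$,*
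$$J_\infty(\pi_{H,\delta},\phi)\le J^*_\infty+\mathcal E(H,\delta),\qquad J_\infty(\pi,\phi_{H,\delta})\ge J^*_\infty-\mathcal E(H,\delta).$$
*In particular, both $\|J_\infty(\pi_{H,\delta},\phi_{H,\delta})-J^*_\infty\|$ and $\|J_\infty(\pi_{H,\delta},\phi^*)-J^*_\infty\|$ are at most $\mathcal E(H,\delta)=O(1/H)$.*

**Proof:** Since $\pi^*\in\Pi_\delta$, we have $W_\delta=J_\infty^*$. Apply Theorem 3.1, and then apply it with the players exchanged. ∎

The second term in the minimum covers games without a stationary equilibrium, and games for which a suitable floor is not known.

**Corollary 3.2** *Suppose Assumption 2.1 holds. If $\delta_H\to0$ and $H\delta_H^{s-1}\to\infty$, then $U(\pi_{H,\delta_H})\to W$. For $\delta_H=H^{-1/s}$ the error is $O(H^{-\alpha})$, for some $\alpha>0$ depending on the game.*

**Proof:** We have $W_{\delta_H}\to W$ and $\mathcal E(H,\delta_H)=O\big((H\delta_H^{s-1})^{-1/2}\big)$, which proves convergence.

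For the rate we use semialgebraicity, in the manner of Bewley and Kohlberg [3]. The vector $J_\infty(\pi,\phi)$ is the unique $J$ such that $PJ=J$ and $c-J$ lies in the range of $I-P$. By the Tarski–Seidenberg theorem, $\delta\mapsto W_\delta(x)-W(x)$ is therefore semialgebraic. A semialgebraic function that tends to zero as $\delta\downarrow0$ is bounded by a positive power of $\delta$ near zero [5, Ch. 2]. ∎

### 3.2 Analysis of approximate receding horizon control

Fix $\delta\in(0,1]$ and write $u=W_\delta$. We first show that $V_n-nu$ is bounded, and then that the last increment $V_H-V_{H-1}$ cannot be much above $u$. Lemmas 3.1–3.3 do not need Assumption 2.1.

A *row at $x$* is a pair $(r,P)$, where $r$ is a number and $P$ is a probability vector whose entries at states other than $x$ are zero or at least $q$. Selecting one row at each state gives a vector and a stochastic matrix, again denoted by $r$ and $P$. The first lemma is an optimal stopping argument.

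**Lemma 3.1** *Let $R\ge0$. For each $x$, let $\mathcal A(x)$ be a nonempty set of rows at $x$ with $r\le R$. Suppose that $\mu r\le0$ for every selection and every stationary distribution $\mu$ of its matrix. Then there is $\Psi\in[0,R\tau]^X$ such that*
$$r+P\Psi\le\Psi(x)\quad\text{for all }x\text{ and }(r,P)\in\mathcal A(x).$$

**Proof:** First let the sets be finite. For $\beta\in(0,1)$, the contraction principle gives a solution of
$$\Psi_\beta(x)=\max\Big\{0,\ \max_{(r,P)\in\mathcal A(x)}(r+\beta P\Psi_\beta)\Big\}.$$
Select rows attaining the inner maximum, and let $Z=\{x:\Psi_\beta(x)=0\}$. Outside $Z$ we have $\Psi_\beta=r+\beta P\Psi_\beta$. If a recurrent class avoided $Z$, its stationary distribution would satisfy $\mu r=(1-\beta)\mu\Psi_\beta>0$, which is excluded.

So from every state the chain reaches $Z$ within $s-1$ steps with probability at least $q^{s-1}$. The hitting time $T_Z$ has mean at most $\tau$, and
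$$\Psi_\beta(x)=\mathbb E_x\sum_{t<T_Z}\beta^tr(x_t)\le R\tau.$$
Any limit point of $\Psi_\beta$ as $\beta\uparrow1$ is a suitable $\Psi$.

For infinite sets, each row defines a closed subset of the compact cube $[0,R\tau]^X$. We have just shown that these subsets have the finite intersection property. ∎

Let $v_\beta$ be the fixed point of the contraction $V\mapsto\bar T_\delta(\beta V)$.

**Lemma 3.2** *For $\beta\in(0,1)$, $\pi\in\Pi_\delta$ and pure $\phi\in\Phi$,*
$$\Big\|V^\beta(\pi,\phi)-\frac{J_\infty(\pi,\phi)}{1-\beta}\Big\|\le B,\qquad \Big\|v_\beta-\frac{u}{1-\beta}\Big\|\le B.$$

**Proof:** Let $J=P^\infty c$. Every stationary distribution of $P$ satisfies $\mu(c-J)=0$. Lemma 3.1 with $R=2C_{\max}$ gives $\Psi\in[0,B]^X$ with $c-J\le\Psi-P\Psi$. Since $PJ=J$,
$$V^\beta(\pi,\phi)-\frac J{1-\beta}\le\sum_{t\ge0}\beta^tP^t(\Psi-P\Psi)=\Psi-(1-\beta)\sum_{t\ge1}\beta^{t-1}P^t\Psi\le B.$$
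Replacing $c$ by $-c$ gives the lower bound.

The usual monotone contraction argument gives $v_\beta=\min_{\pi\in\Pi_\delta}\max_{\phi\text{ pure}}V^\beta(\pi,\phi)$. So the second estimate follows from the first. ∎

**Lemma 3.3** *For all $n\ge0$, $\|V_n-nu\|\le B$. Moreover, suppose the minimizer uses a history-dependent strategy whose randomized actions all lie in the sets $G_\delta(x)$. Then the maximizer has a reply under which, for every $n$, the expected cost of the first $n$ stages is at least $nu(x_0)-B$.*

**Proof:** For the upper bound, fix $\pi\in\Pi_\delta$ and let $U=U(\pi)$. Consider the rows
$$\big(C_x(\pi(x),m)-U(x),\ P_x(\pi(x),m)\big),\qquad m\in M(x).$$
A selection is a pure policy $\phi$, and $\mu r=\mu(J_\infty(\pi,\phi)-U)\le0$. Let $\Psi\in[0,B]^X$ be given by Lemma 3.1. Since $P_x(\pi(x),m)U\le U(x)$, we get
$$\bar T_\delta(nU+\Psi)\le(n+1)U+\Psi.$$
By induction $V_n\le nU+\Psi$. Taking the infimum over $\pi$ gives $V_n\le nu+B$.

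For the lower bound, put $h_\beta=v_\beta-u/(1-\beta)$. By Lemma 3.2 there is a sequence $\beta_j\uparrow1$ along which $h_{\beta_j}$ converges to some $h$. Fix $x$ and $g\in G_\delta(x)$. As $M(x)$ is finite, some action $m=m(x,g)$ satisfies $c+\beta_jPv_{\beta_j}\ge v_{\beta_j}(x)$ for infinitely many $j$, where $c=C_x(g,m)$ and $P=P_x(g,m)$. This inequality reads
$$c-Pu+\frac{Pu-u(x)}{1-\beta_j}+\beta_jPh_{\beta_j}\ge h_{\beta_j}(x).$$
Passing to the limit, we obtain
$$Pu\ge u(x),\qquad\text{and if }Pu=u(x),\text{ then }u(x)-c\le Ph-h(x).\tag{4}$$

Let $\mathcal A(x)$ consist of the rows $(u(x)-c,P)$ obtained in this way, one for each $g\in G_\delta(x)$. Take a selection and a stationary distribution $\mu$. Since $Pu\ge u$ and $\mu(Pu-u)=0$, we have $Pu=u$ on the support of $\mu$. By (4), $\mu(u-c)\le\mu(Ph-h)=0$. Lemma 3.1 now gives $\Psi'\in[0,B]^X$ such that all these rows satisfy
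$$c\ge u(x)+P\Psi'-\Psi'(x).\tag{5}$$
By (4) and (5), $\bar T_\delta(nu-\Psi')\ge(n+1)u-\Psi'$. Hence $V_n\ge nu-B$.

For the last assertion, let the maximizer play $m(x_t,g_t)$, where $g_t$ is the randomized action prescribed after the current history. By (4), $\mathbb E\,u(x_t)\ge u(x_0)$. Summing (5) over $t<n$ finishes the proof. ∎

Thus $W_\delta$ is the best guarantee among all strategies with floor $\delta$, stationary or not. In particular, no controller that chooses among finitely many randomized actions as a function of the history can guarantee less than $W$.

The next lemma passes from a bound on a sequence to a bound on its last increment. The case $k<d$ of its proof is a random walk estimate in the spirit of [2, 9]. The case $k\ge d$ uses the finite number of coordinates.

**Lemma 3.4** *Let $d\ge2$, $L\ge1$, $\rho\in(0,1]$, $\zeta\ge0$ and $y_0,\dots,y_L\in\mathbb R^d$. For $t,k\ge0$ with $t+k\le L$, put*
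$$\Delta_{t,k}=y_{t+k}-y_t,\qquad D(t,k)=\max_x\Delta_{t,k}(x).$$
*Suppose that $D(t,k)\le A$ for all such $t,k$, and that*
$$\Delta_{t+1,k}(x)\le\rho\,\Delta_{t,k}(x)+(1-\rho)D(t,k)+k\zeta\tag{6}$$
*for all $x$ whenever $t+k<L$. Then*
$$y_L-y_{L-1}\le\frac{12d^2A}{\rho L}+\zeta L.$$

**Proof:** Replace $y_t$ by $y_t-\zeta t^2/2$. This preserves the bound $A$, removes $k\zeta$ from (6), and lowers the last increment by at most $\zeta L$. So we may assume $\zeta=0$. Then $D(t,k)$ is nonincreasing in $t$. Also $D(t,0)=0$, so $A\ge0$.

Put $\theta=\rho/(6d^2)$. We prove by induction on $t$ that
$$D(t,k)\le\frac{2Ak}{k+\theta t}\qquad(k\ge1).\tag{7}$$
The lemma follows on taking $(t,k)=(L-1,1)$. If $k\ge\theta t$, (7) follows from $D(t,k)\le A$. So let $1\le k<\theta t$.

We claim that there are integers $1\le j\le\ell\le k$ and a weight $\omega\in(0,1]$ such that $\omega j^2\ge3\theta k\ell$ and
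$$D(t,k)\le(1-\omega)D(t-\ell,k)+\frac\omega2\big[D(t-\ell,k+j)+D(t-\ell,k-j)\big].\tag{8}$$
Both cases below use the identity
$$\Delta_{t',k}+\Delta_{t'+j,k}=\Delta_{t',k+j}+\Delta_{t'+j,k-j}\qquad(0\le j\le k).\tag{9}$$

*Case $k<d$.* Let $x$ maximize $\Delta_{t,k}$. By (6), (9) and monotonicity in $t$,
$$\begin{aligned}(1+\rho)D(t,k)&\le\rho\big[\Delta_{t-1,k}(x)+\Delta_{t,k}(x)\big]+(1-\rho)D(t-1,k)\\&\le\rho\big[D(t-1,k+1)+D(t-1,k-1)\big]+(1-\rho)D(t-1,k).\end{aligned}$$
This is (8) with $j=\ell=1$ and $\omega=2\rho/(1+\rho)\ge\rho\ge3\theta k$.

*Case $k\ge d$.* Put $b=\lfloor k/d\rfloor\ge k/(2d)$ and $\ell=db$. Among the $d+1$ times $t-\ell+ib$, $0\le i\le d$, there are two, $t_1<t_2$, such that $\Delta_{t_1,k}$ and $\Delta_{t_2,k}$ have a common maximizing coordinate. Let $j=t_2-t_1\in[b,\ell]$. Evaluating (9) at that coordinate gives
$$2D(t,k)\le D(t_1,k)+D(t_2,k)\le D(t_1,k+j)+D(t_2,k-j).$$
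By monotonicity this implies (8) with $\omega=1$. Also $j^2\ge b^2\ge k\ell/(2d^2)\ge3\theta k\ell$. The claim is proved.

Now put $\lambda=\theta(t-\ell)$ and $f(z)=z/(z+\lambda)$. Since $\lambda>k-\theta k\ge k/2$, we have $\lambda/(k+\lambda)\ge1/3$. Therefore
$$\frac{f(k+j)+f(k-j)}2=1-\frac{\lambda(k+\lambda)}{(k+\lambda)^2-j^2}\le f(k)-\frac{j^2}{3(k+\lambda)^2}.$$
Inserting the induction hypothesis into (8), we find
$$D(t,k)\le2A\left[\frac k{k+\lambda}-\frac{k\theta\ell}{(k+\lambda)^2}\right]\le\frac{2Ak}{k+\lambda+\theta\ell}.$$
The last step is convexity of $\lambda\mapsto k/(k+\lambda)$. As $\lambda+\theta\ell=\theta t$, this is (7). ∎

When $u$ is not constant, the sequence $V_n-nu$ need not satisfy (6) with $\zeta=0$, because a greedy action may allow $u$ to increase in expectation. We deal with this in two ways, which give the two terms of $\mathcal E(H,\delta)$.

**Lemma 3.5** *Suppose Assumption 2.1 holds. Let $H\ge2$ and $z=\sqrt{\kappa\tau/H}$. Then*
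$$V_H-V_{H-1}\le u+144\,C_{\max}\min\{\tau(\tau+\kappa)/H,\ z\}.$$

**Proof:** *First bound.* Let $L=\lfloor H/2\rfloor\ge H/3$. Consider all vectors $P=P_x(g,m)$, where $m$ is arbitrary and $g$ is greedy at $x$ for some $V_n$ with $H-L\le n<H$. By (1),
$$PV_n\le V_{n+1}(x)+C_{\max}\le V_n(x)+2C_{\max}.$$
Lemma 3.3 then gives
$$Pu-u(x)\le(2B+2C_{\max})/n\le6B/H.$$
For any selection of the rows $(Pu-u(x),P)$, every stationary distribution satisfies $\mu(Pu-u)=0$. Lemma 3.1 therefore yields a vector $\tilde u=u+\Psi$ with
$$u\le\tilde u\le u+6B\tau/H,\qquad P\tilde u\le\tilde u(x)\ \text{ for all these rows}.$$

Set $y_t=V_{H-L+t}-t\tilde u$ for $0\le t\le L$. Lemma 3.3 and $\tilde u\ge u$ give $D(t,k)\le2B$. With $n=H-L+t$, apply (2) to $V=V_n$ and $V'=V_{n+k}$:
$$\Delta_{t+1,k}(x)\le P(V_{n+k}-V_n)-k\tilde u(x)\le P\Delta_{t,k}.$$
By (3), condition (6) holds with $\zeta=0$. Lemma 3.4 gives
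$$V_H-V_{H-1}\le\tilde u+\frac{24\kappa B}L\le u+\frac{C_{\max}(12\tau^2+144\kappa\tau)}H.$$

*Second bound.* If $z>1/8$, the bound follows from (1) and $\|u\|\le C_{\max}$. Otherwise let $L=\lceil2zH\rceil$. Since $zH\ge1$, we have $2zH\le L\le3zH\le H/2$.

Put $w_n=V_n/n$ and $y_t=w_{H-L+t}$. Lemma 3.3 gives $D(t,k)\le4B/H$. With $n=H-L+t$, the comparison (2) gives
$$w_{n+k+1}(x)\le Pw_{n+k}+\frac{c-Pw_{n+k}}{n+k+1},\qquad w_{n+1}(x)\ge Pw_n+\frac{c-Pw_n}{n+1}.$$
Subtracting,
$$\Delta_{t+1,k}(x)\le P\Delta_{t,k}-\frac{P\Delta_{t,k}}{n+k+1}-\frac{k(c-Pw_n)}{(n+1)(n+k+1)}.$$
By (1), $\|w_n\|\le C_{\max}$ and
$$\|\Delta_{t,k}\|=\frac{\|V_{n+k}-V_n-kw_n\|}{n+k}\le\frac{2C_{\max}k}{n+k}.$$
So the two terms following $P\Delta_{t,k}$ total at most $4C_{\max}k/n^2$. By (3), condition (6) holds with $\zeta=16C_{\max}/H^2$.

Finally, $V_H-V_{H-1}=w_H+(H-1)(w_H-w_{H-1})$. Lemmas 3.3 and 3.4 give
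$$V_H-V_{H-1}-u\le\frac BH+\frac{48\kappa B}L+\frac{16C_{\max}L}H\le(1+48+48)\,C_{\max}z.\qquad∎$$

We can now bound the error when the subgame is solved only approximately. As in the MDP analysis of [26], the error consists of a Bellman residual and the total drift of the value along the play.

**Theorem 3.2** *Suppose Assumption 2.1 holds, $\delta\in(0,1]$ and $H\ge2$. Let $\|V-V_{H-1}\|\le\epsilon$, and let $\pi\in\Pi_\delta$ be greedy for $V$. Then*
$$0\le U(\pi)-W_\delta\le\mathcal E(H,\delta)+2\epsilon.$$

**Proof:** The lower bound holds by the definition of $W_\delta$. The difference never exceeds $2C_{\max}$, so we may assume $\epsilon\le C_{\max}$ and $z=\sqrt{\kappa\tau/H}\le1$.

Fix a pure $\phi$, and let $c$ and $P$ belong to $(\pi,\phi)$. Then
$$c+PV_{H-1}\le\bar T_\delta(V)+\epsilon\le V_H+2\epsilon.\tag{10}$$
Multiply by $P^\infty$ and use Lemma 3.5:
$$J_\infty(\pi,\phi)\le P^\infty u+144\,C_{\max}\min\{\tau(\tau+\kappa)/H,\ z\}+2\epsilon.\tag{11}$$

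It remains to bound $P^\infty u$. By (10) and (1), $PV_{H-1}-V_{H-1}\le4C_{\max}$. Apply Lemma 3.1 to the single matrix $P$ with $r=PV_{H-1}-V_{H-1}$. It gives $\Psi\in[0,2B]^X$ with
$$P(V_{H-1}+\Psi)\le V_{H-1}+\Psi.$$
Hence $P^\infty V_{H-1}\le V_{H-1}+2B$, and by Lemma 3.3,
$$P^\infty u-u\le\frac{4B}{H-1}\le4C_{\max}z^2\le4C_{\max}\min\{\tau(\tau+\kappa)/H,\ z\}.$$
Substitute this into (11) and maximize over $\phi$. ∎

The floor does not spoil the geometric rate of [6]. Let $\eta$ be the smallest number such that
$$\sum_y\min\{Q_{xy},Q'_{x'y}\}\ge1-\eta$$
for all states $x,x'$ and all products $Q,Q'$ of $s-1$ transition matrices of policy pairs. If Assumption 2.1 holds and all pure pairs are irreducible, then $\eta<1$ [24]. The proof below is van der Wal's span argument applied to $\bar T_\delta$.

**Proposition 3.1** *For $\delta\in(0,1]$ and $H\ge1$,*
$$U(\pi_{H,\delta})-W_\delta\le2C_{\max}\,\eta^{\lfloor(H-1)/(s-1)\rfloor}.$$

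**Proof:** Let $\Delta_n=V_n-V_{n-1}$ and $\mathrm{sp}(v)=\max v-\min v$. Using (2) in both directions gives $P'\Delta_n\le\Delta_{n+1}\le P\Delta_n$ for transition matrices $P,P'$ of suitable policy pairs. Thus $\mathrm{sp}(\Delta_{n+s-1})\le\eta\,\mathrm{sp}(\Delta_n)$, and $\min\Delta_n$ is nondecreasing.

Since $V_n/n\to W_\delta$ by Lemma 3.3, we have $W_\delta\ge\min\Delta_H$. Multiplying $c+PV_{H-1}\le V_H$ by $P^\infty$ gives $U(\pi_{H,\delta})\le\max\Delta_H$. The claim follows from $\mathrm{sp}(\Delta_1)\le2C_{\max}$. ∎

### 3.3 Discounting

Discounting the first half of the subgame gives an average cost bound that is linear in $\tau/H$. The idea of starting a discounted iteration from an undiscounted finite horizon value is due to Zurek and Chen [26] in the MDP setting.

For $H\ge4$, put $L=\lfloor H/2\rfloor$, $L'=H-L$ and $\beta=1-1/L'$. Let $y_0=V_{L'}$ and $y_{t+1}=\bar T_\delta(\beta y_t)$. Let $\hat\pi_{H,\delta}$ be greedy for $\beta y_{L-1}$. It is the first decision rule of an $H$-stage subgame.

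**Theorem 3.3** *Suppose Assumption 2.1 holds. For $\delta\in(0,1]$ and $H\ge4$,*
$$0\le U(\hat\pi_{H,\delta})-W_\delta\le1100\,C_{\max}\frac{\kappa\tau}H.$$

**Proof:** By Lemmas 3.2 and 3.3, both $v_\beta$ and $y_0$ are within $B$ of $L'u$. By contraction, $\|y_t-v_\beta\|\le2B$ for all $t$.

Append to each $y_t$ a coordinate equal to zero. On the original coordinates, (2) gives $\Delta_{t+1,k}(x)\le\beta P\Delta_{t,k}$. We regard the missing mass $1-\beta$ as placed on the new coordinate. Since $\beta\ge1/2$, Lemma 3.4 applies with $d=s+1\le3s/2$, $A=4B$, $\zeta=0$, and $\rho/2$ in place of $\rho$. It gives
$$y_L-y_{L-1}\le\sigma:=216\kappa B/L.$$

For pure $\phi$, the pair $(\hat\pi_{H,\delta},\phi)$ therefore satisfies $c+\beta Py_{L-1}\le y_{L-1}+\sigma$. Iterating this inequality,
$$V^\beta(\hat\pi_{H,\delta},\phi)\le y_{L-1}+L'\sigma\le L'(u+\sigma)+3B.$$
By Lemma 3.2,
$$J_\infty(\hat\pi_{H,\delta},\phi)\le u+\sigma+4B/L'\le u+217\kappa B/L.$$
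Now use $L\ge2H/5$. ∎

We also obtain a bound for the discounted criterion. Let $V^{\gamma,*}$ be the value of the $\gamma$-discounted game.

**Corollary 3.3** *Under the hypotheses of Corollary 3.1, for all $\gamma\in(0,1)$ and $\phi\in\Phi$,*
$$(1-\gamma)\big[V^\gamma(\pi_{H,\delta},\phi)-V^{\gamma,*}\big]\le\mathcal E(H,\delta)+4C_{\max}\tau(1-\gamma).$$

**Proof:** It suffices to consider pure $\phi$. Lemma 3.2 and Corollary 3.1 give
$$V^\gamma(\pi_{H,\delta},\phi)\le\frac{J^*_\infty+\mathcal E(H,\delta)}{1-\gamma}+B.$$
Lemma 3.2 with the players exchanged gives
$$V^{\gamma,*}\ge\min_{\pi\text{ pure}}V^\gamma(\pi,\phi^*)\ge\frac{J^*_\infty}{1-\gamma}-B.\qquad∎$$

For such a game, a single control with horizon $O(1/\epsilon)$ has normalized error at most $\epsilon$ for all $\gamma$ close enough to one. The discounted bounds of [6] hold for every game, but they call for a horizon of order at least $1/(1-\gamma)$.

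## 4 Examples and Lower Bounds

In the following games every move is only *attempted*: it takes place with probability $1/2$, and otherwise the state is unchanged. All of them have $\rho=p_0=1/2$ and $C_{\max}=1$.

### 4.1 How small the floor may be

Our lower bound allows arbitrary discounting inside the subgame. Given $\beta_n\in[0,1]$, let $Y_0=0$ and $Y_{n+1}=\bar T_\delta(\beta_nY_n)$. We call a policy that is greedy for $\beta_{H-1}Y_{H-1}$ a *weighted $H$-horizon control with floor $\delta$*. Both $\pi_{H,\delta}$ and $\hat\pi_{H,\delta}$ are of this form.

**Theorem 4.1** *For every $s\ge2$ and $K\ge1$ there is a game on states $1,\dots,s$, with $\rho=p_0=1/2$ and $C_{\max}=1$, that has the following property. If $0\le\delta\le1/2$, $H\ge2^{s-1}$ and $H\delta^{s-1}\le K$, then every weighted $H$-horizon control $\pi$ with floor $\delta$ satisfies*
$$U(\pi)(1)\ge W_\delta(1)+\frac1{11K}.$$

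**Proof:** Let $b=1/(11K)$. State $s$ is absorbing with cost $b$. Elsewhere the minimizer chooses *hold* or *try*, and the maximizer chooses *wait* or *go*. The table gives the cost and the attempted move.

| actions | state $1$ | state $i$, $2\le i<s$ |
|---|---|---|
| hold, wait | $0$, stay | $b$, stay |
| hold, go | $-1$, stay | $b$, to $1$ |
| try, wait | $-b$, stay | $b$, to $1$ |
| try, go | $0$, to $2$ | $b$, to $i+1$ |

Always holding shows that $W_\delta(1)\le0$.

Put $\xi=\max\{\delta,H^{-1/(s-1)}\}$. Then $\xi\le1/2$ and $H\xi^{s-1}\le K$, and trying with probability $\xi$ respects the floor. Let $e_n(i)=\beta_n(Y_n(i)-Y_n(1))$. We claim that, for $n<H$ and $2\le i\le s$,
$$e_n(i)\le\bar e_i:=8b/\xi+2bH\xi^{s-i}.$$

Since the maximizer can wait, $Y_{n+1}(1)\ge\beta_nY_n(1)-b$. Hence $e_n(s)\le2bn\le\bar e_s$. For $2\le i<s$, trying with probability $\xi$ gives
$$Y_{n+1}(i)-Y_{n+1}(1)\le2b+\max\Big\{\big(1-\tfrac\xi2\big)e_n(i),\ \tfrac12e_n(i)+\tfrac\xi2e_n(i+1)\Big\}.$$
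The claim follows by induction on $n$, because $\bar e_i\ge4b/\xi$ and $\bar e_i\ge4b+\xi\bar e_{i+1}$. In particular,
$$\xi e_{H-1}(2)\le8b+2bK<1.$$

Consider the first decision at state 1, with the constant $\beta_{H-1}Y_{H-1}(1)$ subtracted from all outcomes. Holding has worst-case cost $0$. Trying with probability $\xi$ has worst-case cost
$$\max\{-\xi b,\ -(1-\xi)+\xi e_{H-1}(2)/2\}<0.$$
So $\pi$ tries with positive probability at state 1.

Let the maximizer go wherever $\pi$ tries with positive probability, and wait elsewhere. From state 1 the chain is absorbed almost surely, either at the first state where $\pi$ always holds or at $s$. The cost there is $b$, so $U(\pi)(1)\ge b$. ∎

Taking $K=\max\{1,H\delta^{s-1}\}$ shows that the order $\min\{1,1/(H\delta^{s-1})\}$ given by Theorem 3.3 is the best possible for weighted controls, for fixed $s$ and in the stated range of $H$ and $\delta$. We also obtain the exact condition on the floors.

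**Corollary 4.1** *Fix $s\ge2$ and a sequence $\delta_H\to0$ in $[0,1]$. Then $U(\pi_{H,\delta_H})\to W$ in every $s$-state game satisfying Assumption 2.1 if and only if $H\delta_H^{s-1}\to\infty$.*

**Proof:** Sufficiency is Corollary 3.2. If the condition fails, there is $K\ge1$ with $H\delta_H^{s-1}\le K$ along a subsequence. Apply Theorem 4.1 and $W_\delta\ge W$. ∎

The same game with $s=2$ shows that the control of [6] can fail even when both players use it. With $\delta=0$ and no discounting, the matrix game at state 1 is, up to a constant,
$$\begin{pmatrix}0&-1\\-b&e_{H-1}(2)/2\end{pmatrix},\qquad e_{H-1}(2)\ge0.$$
It has no pure saddle point, so both players use both actions and the play is absorbed at state 2. The average cost is $b$ for every $H$, whereas $J^*_\infty(1)\le0$.

### 4.2 Games with a stationary equilibrium

Each example below has one nonabsorbing state $x$. Absorbing states are named by their cost per stage.

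**Example 4.1 (the floor is needed in Corollary 3.1).** We add a safe exit to the Big Match [16, 4].

| | left | right |
|---|---|---|
| hold | $1$, stay | $-1$, stay |
| try | $-1$, to $-1$ | $1$, to $+1$ |
| exit | $1$, to $0$ | $1$, to $0$ |

The action *exit* and the uniform distribution on the columns form a stationary equilibrium, and $J^*_\infty(x)=0$.

Take $\delta=0$. If $V_n(x)=0$, the rows of the next matrix game are
$$(1,-1),\qquad(-1-n/2,\ 1+n/2),\qquad(1,1).$$
Its value is zero, so $V_n(x)=0$ for all $n$. Its unique optimal randomized action never exits and tries with probability $1/(2+n/2)$. Against *right* the play is then absorbed at $+1$. Thus $U(\pi_{H,0})(x)=1$ for every $H$.

**Example 4.2 (the order $1/H$ is sharp in a fixed game).** Each player has actions 1 and 2. Equal actions attempt a move to $+1$, and unequal actions attempt a move to $-1$. The stage cost at $x$ is 1 if the maximizer uses action 1, and 0 otherwise. The uniform distributions form a stationary equilibrium, and $J^*_\infty(x)=0$.

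Let $n=H-1\ge2$ and $\delta\le1/4$. If $g$ is the probability of the minimizer's action 1, the control minimizes
$$\max\{1+n(g-\tfrac12),\ -n(g-\tfrac12)\}.$$
The solution is $g=\frac12-\frac1{2n}$, which respects the floor. Against action 2 its average cost is $1-2g$, and against action 1 it is $2g-1$. Hence
$$U(\pi_{H,\delta})(x)-J^*_\infty(x)=\frac1{H-1}.$$

## 5 Implementation and Research Directions

The floor changes only the one-stage problem. For a fixed support $S\subseteq N(x)$, the minimization in $\bar T_\delta$ is a linear program with the constraints $g_a\ge\delta$ for $a\in S$. One evaluation at $x$ therefore needs fewer than $2^{|N(x)|}$ linear programs, which is practical when the controller has few actions. Theorem 3.2 allows $V_{H-1}$ to be replaced by any uniformly accurate estimate.

Our bounds concern the length of the horizon and do not give a polynomial time algorithm. The constant $\tau$ is exponential in $s$, and Theorem 4.1 shows that its factor $\delta^{-(s-1)}$ cannot be avoided in the worst case.

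Two questions remain open. For the undiscounted subgame, Theorem 3.1 has the right order in $H$ for a fixed floor and gives the right threshold for vanishing floors. We do not know whether the joint bound $O(\kappa\tau/H)$ of Theorem 3.3 also holds for that subgame. It would also be useful to find a one-stage problem that has the same guarantees and can be solved in time polynomial in the number of actions.
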